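# Absence of Barren Plateaus in Modified Parameterized Quantum Circuits from Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized quantum circuits (PQCs) often suffer from barren plateaus, where the loss is exponentially concentrated. Chen, Shao, Liu and Wei proved that one layer of ancilla gadgets, inserted near the end of an arbitrary PQC, makes the loss variance at least inverse polynomial. We give a short, self-contained proof of their theorem with the same constant. A two-qubit identity shows that each Pauli coefficient of the backward-evolved observable is, up to an explicit factor, a Fourier coefficient of the loss in the gadget angles. Bessel's inequality then gives the theorem. No average over the original circuit is taken, so the bound holds for arbitrary gates and at every fixed value of the original parameters. The same identity also yields bounds on individual gradients, on activated parameters and under Pauli noise.

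## I. Introduction

Variational quantum algorithms adjust the angles of a parameterized quantum circuit (PQC) to minimize the expectation value of an observable [1]. A major obstacle is the barren plateau [2]. An $n$-qubit circuit with loss $L$ has one if, for uniformly random angles,

$$\operatorname{Var}[\partial_{\theta_j}L]=\mathcal O(b^{-n})\quad\text{for all }j,$$

with a constant $b>1$. Resolving a typical gradient then takes exponentially many measurements.

Non-unitary operations can prevent this concentration, as has been shown for non-unital noise [3], feedforward [4] and periodic resets [5]. Chen, Shao, Liu and Wei [6] gave a construction that applies to any PQC. Their *modified* PQC (MPQC) contains one extra layer of gadgets, and their main theorem bounds its loss variance from below.

Their proof occupies Appendices B–E of Ref. [6]. It expands the whole circuit into Pauli paths and discretizes all angles with a rotation 2-design. It then removes cross terms with an orthogonality criterion from Ref. [7] and excludes nonzero constant expectation values. Finally, it counts the discrete gadget settings that swap a Pauli operator onto the ancillas. Shirgure, Kökcü and Niu [8, Lemma 3] later isolated the ancilla-supported part of the loss for general gadgets. Their criterion assumes that the preceding circuit is a 1-design, and it takes a variance bound for that part as a hypothesis. This leaves a natural question: can the full theorem be proved by looking at the gadget alone?

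In this work, we show that it can. We fix the original circuit and correlate the loss with products of sines of the gadget angles. Each product extracts exactly one Pauli coefficient of the evolved observable. Bessel's inequality adds up their squares, and unitarity evaluates the sum. The complete proof is Appendix A, which uses none of the steps listed above. The remaining appendices treat the companion results of Ref. [6] and are not needed for the main theorem.

The idea of swapping the observable onto the ancillas is due to Ref. [6], and related mechanisms appear in Refs. [3, 4, 8]. Parseval's identity was applied to barren plateaus in Refs. [9, 10]. Letcher, Woerner and Zoufal [11] showed that suitable rotation layers make Pauli terms contribute independently to the variance. Our contribution is the choice of test functions, which makes any analysis of the surrounding circuit unnecessary.

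## II. Modified Parameterized Quantum Circuits

We use the model of Ref. [6]. A PQC is a product $\mathcal C(\boldsymbol\theta)=U_m(\theta_m)\cdots U_1(\theta_1)$, applied to an arbitrary input state. Here $U_j=R_{H_j}(\theta_j)C_j$, where $C_j$ is a Clifford gate, $H_j$ is a Pauli word and $R_H(t)=e^{-itH/2}$. The weight $|P|$ of a Pauli word $P$ is its number of non-identity factors.

The observable is $O=\sum_{\alpha=1}^N c_\alpha P_\alpha$, with distinct words $P_\alpha$ and nonzero real $c_\alpha$. As in Ref. [6], it is taken to be traceless, since an identity term only shifts the loss. We write

$$\|O\|_{HS}^2=2^{-n}\operatorname{tr}O^2=\sum_\alpha c_\alpha^2,\qquad c_{\min}=\min_\alpha|c_\alpha|.$$

To form the MPQC, cut the circuit at a chosen position. Let $\sigma$ be the state arriving at the cut and $V$ the unitary after it. Each qubit $i$ receives an ancilla in a state $\omega=op(|0\rangle\langle0|)$ satisfying

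$$\operatorname{tr}(\omega P)^2\ge\tau\quad\text{for }P\in\{X,Y,Z\},\tag{1}$$

with a constant $0<\tau\le1/3$. The gadget applies

$$W_i=R_{ZZ}(z_i)R_{YY}(y_i)R_{XX}(x_i)$$

to the pair and discards the ancilla. Put $W=\bigotimes_iW_i$, and let $\boldsymbol\theta_{\mathcal G}$ collect its $3n$ angles. With the ancillas written first, the original and modified losses are

$$L=\operatorname{tr}(\sigma V^\dagger OV),\qquad L^{\mathcal C}=\operatorname{tr}\!\left[(\omega^{\otimes n}\otimes\sigma)\,W^\dagger(I\otimes V^\dagger OV)W\right].\tag{2}$$

All angles are independent and uniform on $[0,2\pi)$. Without a subscript, $\mathbb E$ and $\operatorname{Var}$ refer to all of them. The subscript $\mathcal G$ means that only $\boldsymbol\theta_{\mathcal G}$ is random.

## III. Absence of Barren Plateaus

The following statement contains the main theorem of Ref. [6], namely its Theorem 1 and the formal version in its Appendix E. We prove it in Appendix A.

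**Theorem 1.** *Suppose that each $V^\dagger P_\alpha V$ acts on at most $K$ qubits for every $\boldsymbol\theta$. This holds when the backward light cone of each $P_\alpha$ contains at most $K$ qubits at the gadget layer. Then*

$$\operatorname{Var}[L^{\mathcal C}]\ \ge\ \min_{\boldsymbol\theta}\operatorname{Var}_{\mathcal G}[L^{\mathcal C}]\ \ge\ \left(\frac\tau4\right)^K\|O\|_{HS}^2,\tag{3}$$

*and*

$$\sum_{t\in\boldsymbol\theta_{\mathcal G}}\operatorname{Var}[\partial_tL^{\mathcal C}]\ \ge\ 2\left(\frac\tau4\right)^K\|O\|_{HS}^2.\tag{4}$$

For $K=\mathcal O(\log n)$ and the usual normalization $\|O\|_{HS}\ge1/\mathrm{poly}(n)$, both bounds are $\Omega(1/\mathrm{poly}(n))$. The sum in Eq. (4) has $3n$ terms, so it excludes a barren plateau directly. We therefore do not need the equivalence between loss and gradient concentration [12] invoked in Ref. [6].

The proof uses only that $\sigma$ is a state and $V$ is unitary. It thus also covers non-Clifford fixed gates, shared parameters and any initialization of $\boldsymbol\theta$ independent of the gadget angles. The constant in Eq. (3) is optimal, as shown at the end of Appendix A.

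We next consider the original parameters, writing $\partial_j=\partial/\partial\theta_j$. Suppose that the backward light cone of each $P_\alpha$ contains at most $f$ of the gates $U_k$ in $V$. For $U_j$ in $V$, listed last within its layer, let $f_j\le f$ be the largest number of later gates in a cone containing $U_j$. The next theorem is proved in Appendix B.

**Theorem 2.** *Under the hypothesis of Theorem 1, the following hold.*

- *If $\theta_j$ lies after the gadget layer and $\operatorname{Var}[\partial_jL]\neq0$, then*
$$\operatorname{Var}[\partial_jL^{\mathcal C}]\ge2^{-f_j}(\tau/4)^Kc_{\min}^2.\tag{5}$$
- *If $\theta_j$ lies before the gadget layer, then*
$$\operatorname{Var}[\partial_jL^{\mathcal C}]\ge4^{-K}N^{-1}\operatorname{Var}[\partial_jL].\tag{6}$$

Since $N^{-1}\ge c_{\min}^2/\|O\|_{HS}^2$, this recovers Theorem 2 of Ref. [6] with its explicit constants.

## IV. Activating an Untrainable Parameter

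Equation (6) does not help a parameter whose gradient was already small. For a single-qubit rotation $T=R_H(\theta_T)$ before the gadget layer, Ref. [6] therefore makes two additions:

1. An extra gadget, with its own ancilla, is placed immediately before $T$.
2. Ancilla $i$ of the gadget layer is prepared early. Immediately after $T$, it is coupled to the qubit of $T$ by a further triple $W'=R_{ZZ}(z')R_{YY}(y')R_{XX}(x')$.

The index $i$ is chosen so that some $V^\dagger P_\alpha V$ acts nontrivially on qubit $i$ for some $\boldsymbol\theta$. Let $L_T^{\mathcal C}$ be the resulting loss.

**Theorem 3.** *Under the hypothesis of Theorem 1,*

$$\operatorname{Var}[\partial_{\theta_T}L_T^{\mathcal C}]\ge2^{-f-1}(\tau/4)^{K+1}c_{\min}^2.\tag{7}$$

The corresponding bound in Ref. [6] has $2^{-f-8}$ in place of $2^{-f-1}$. The proof is in Appendix C.

## V. Robustness to Noise

Now let each $U_j$ be followed by a Pauli channel on its qubits, with total error probability at most $\gamma<1/2$. The gadget layer has four rounds: ancilla preparation and three rounds of rotations. Set $g=4$ if one such channel follows each round, and $g=4K$ if one follows each individual operation. In the activated circuit, the six new rotations and the two early preparations each have their own channel.

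**Theorem 4.** *Let $\eta=1-2\gamma$. Under this noise, the preceding lower bounds hold with the following additional factors:*

- *$\eta^{2(f+g)}$ for $\operatorname{Var}[L^{\mathcal C}]$ in Eq. (3), and for Eqs. (4) and (5);*
- *$\eta^{2g}$ for Eq. (6), where $L$ now denotes the noisy original loss;*
- *$\eta^{2(f+g+9)}$ for Eq. (7).*

The proof is in Appendix D. For $f,K=\mathcal O(\log n)$, every factor is $\eta^{\mathcal O(\log n)}$, as asserted in Theorem 4 of Ref. [6]. For the loss variance, the exponent $2(f+4)$ agrees with Appendix J of that paper. That appendix also lists smaller exponents for two gradient bounds, which we do not claim.

## VI. Conclusions and Discussions

We have derived the variance bound for MPQCs from one two-qubit identity and Bessel's inequality. The gadget angles alone supply the required orthogonality, which is why the original circuit can be arbitrary.

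The proof also shows what the bound certifies. The Fourier coefficients it uses do not depend on $\sigma$, so Theorem 1 by itself says nothing about the gates before the gadget layer. This agrees with the finding of Ref. [8] that a large loss variance can coexist with many untrainable parameters. It would be useful to know whether the $\sigma$-dependent coefficients can be controlled along an optimization trajectory.

## References

[1] M. Cerezo et al., Variational quantum algorithms, Nat. Rev. Phys. **3**, 625 (2021).

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. **9**, 4812 (2018).

[3] A. A. Mele et al., Noise-induced shallow circuits and the absence of barren plateaus, arXiv:2403.13927.

[4] A. Deshpande et al., Dynamic parameterized quantum circuits: expressive and barren-plateau free, arXiv:2411.05760.

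[5] E. Zapusek, I. Rojkov, and F. Reiter, Scaling quantum algorithms via dissipation: avoiding barren plateaus, arXiv:2507.02043.

[6] Z. Chen, Y. Shao, Z. Liu, and Z. Wei, Taming barren plateaus in arbitrary parameterized quantum circuits without sacrificing expressibility, arXiv:2511.13408.

[7] Y. Shao, F. Wei, S. Cheng, and Z. Liu, Simulating noisy variational quantum algorithms: a polynomial approach, Phys. Rev. Lett. **133**, 120603 (2024).

[8] S. Shirgure, E. Kökcü, and S. Niu, Challenges in barren plateau mitigation with dynamic parameterized quantum circuits, arXiv:2606.23751.

[9] J. Napp, Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze, arXiv:2203.06174.

[10] S. Okumura and M. Ohzeki, Fourier analysis of parameterized quantum circuits and the barren plateau problem, arXiv:2309.06740.

[11] A. Letcher, S. Woerner, and C. Zoufal, Tight and efficient gradient bounds for parameterized quantum circuits, Quantum **8**, 1484 (2024).

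[12] A. Arrasmith, Z. Holmes, M. Cerezo, and P. J. Coles, Equivalence of quantum barren plateaus to cost concentration and narrow gorges, Quantum Sci. Technol. **7**, 045015 (2022).

[13] N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov, Fourier expansion in variational quantum algorithms, arXiv:2304.03787.

[14] E. Fontana, M. S. Rudolph, R. Duncan, I. Rungger, and C. Cîrstoiu, Classical simulations of noisy variational quantum circuits, arXiv:2306.05400.

---

# Supplemental Material

## Appendix A: Proof of Theorem 1

### 1. Action of the gadget on Pauli words

A *monomial* is a product of sines and cosines of distinct angles, with the empty product equal to $1$. Distinct monomials are orthogonal under $\mathbb E$, and a monomial with $d$ factors has mean square $2^{-d}$. For one gadget, define

$$\varphi_I=1,\qquad\varphi_X=2\sin y\sin z,\qquad\varphi_Y=2\sin z\sin x,\qquad\varphi_Z=2\sin x\sin y.$$

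For an $n$-qubit Pauli word $Q$, put $\varphi_Q=\prod_i\varphi_{Q_i}(x_i,y_i,z_i)$. These functions are distinct normalized monomials, so they are orthonormal.

**Lemma A.1.** *For all Pauli words $P$ and $Q$,*

$$\mathbb E_{\mathcal G}\!\left[\varphi_Q\,W^\dagger(I\otimes P)W\right]=\delta_{PQ}\,2^{-|Q|}\,Q\otimes I.\tag{A1}$$

*Proof.* Both sides factor over the gadgets, so take $n=1$. For $P=I$, the claim is $\mathbb E_{\mathcal G}[\varphi_Q]=\delta_{IQ}$.

The operators $XX$, $YY$ and $ZZ$ commute, so by cyclic symmetry it remains to treat $P=X$. Since $I\otimes X$ commutes with $XX$ and anticommutes with $YY$ and $ZZ$,

$$\begin{aligned}W^\dagger(I\otimes X)W&=e^{iyYY}e^{izZZ}(I\otimes X)\\&=\cos y\cos z\;I\otimes X+\sin y\cos z\;Y\otimes Z\\&\quad-\cos y\sin z\;Z\otimes Y+\sin y\sin z\;X\otimes I.\end{aligned}\tag{A2}$$

The first three monomials contain a cosine, so they are orthogonal to every $\varphi_Q$. The last term is $\frac12\varphi_X\,X\otimes I$. ∎

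### 2. Lower bound on the variance

*Proof of Theorem 1.* Fix $\boldsymbol\theta$ and expand $V^\dagger OV=\sum_Qa_QQ$ in Pauli words. The hypothesis gives $a_Q=0$ for $|Q|>K$. Conjugation by $V$ preserves $\operatorname{tr}O$ and $\operatorname{tr}O^2$, so $a_I=0$ and $\sum_Qa_Q^2=\|O\|_{HS}^2$.

Substituting Eq. (A1) into Eq. (2) and using $\operatorname{tr}\sigma=1$ gives

$$\mathbb E_{\mathcal G}[\varphi_QL^{\mathcal C}]=2^{-|Q|}\operatorname{tr}(\omega^{\otimes n}Q)\,a_Q.\tag{A3}$$

The functions $\varphi_Q$ with $Q\ne I$ are orthonormal and have mean zero. Bessel's inequality and Eq. (1) therefore give

$$\operatorname{Var}_{\mathcal G}[L^{\mathcal C}]\ \ge\ \sum_{Q\ne I}\left(\mathbb E_{\mathcal G}[\varphi_QL^{\mathcal C}]\right)^2\ \ge\ \sum_{Q\neq I}\left(\frac\tau4\right)^{|Q|}a_Q^2\ \ge\ \left(\frac\tau4\right)^K\sum_Qa_Q^2.\tag{A4}$$

The total variance is at least the average of this conditional variance over $\boldsymbol\theta$. This proves Eq. (3).

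For Eq. (4), fix a gadget angle $t$. As $Q$ ranges over the words for which $\varphi_Q$ contains $t$, the functions $\partial_t\varphi_Q$ are orthonormal and have mean zero. Integration by parts gives $\mathbb E_{\mathcal G}[\partial_t\varphi_Q\,\partial_tL^{\mathcal C}]=\mathbb E_{\mathcal G}[\varphi_QL^{\mathcal C}]$. Apply Bessel's inequality to $\partial_tL^{\mathcal C}$ and sum over $t$. Each term of the first sum in Eq. (A4) is counted $2|Q|\ge2$ times, and averaging over $\boldsymbol\theta$ gives Eq. (4). ∎

*Remark (optimality).* Take $\sigma=I/2^n$, $V=I$, $O=Z_1\cdots Z_K$ and $\operatorname{tr}(\omega Z)=\sqrt\tau$. Only the sine–sine term of each gadget survives the trace. Thus $L^{\mathcal C}=\tau^{K/2}\prod_{i\le K}\sin x_i\sin y_i$, whose variance is exactly $(\tau/4)^K$.

*Remark (trainable $op$).* Appendix K of Ref. [6] also allows the ancilla states $R_Y(v_i)R_X(u_i)|0\rangle$, with independent uniform angles. Their Bloch vectors $(\cos u_i\sin v_i,-\sin u_i,\cos u_i\cos v_i)$ have components of mean square at least $1/4$. Averaging the square of Eq. (A3) over these angles gives the same bounds on the total variances, with $\tau=1/4$.

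## Appendix B: Proof of Theorem 2

A derivative with respect to a uniform angle has mean zero by periodicity. From here on, it therefore suffices to bound mean squares.

### 1. Monomials of the gates after the gadget layer

We need one fact about Clifford gates and Pauli rotations. It is a form of the expansion used in Refs. [13, 14]. Call a matrix a *signed partial permutation* if its entries lie in $\{0,\pm1\}$ and each row and column has at most one nonzero entry.

**Lemma B.1.** *Write $V^\dagger PV=\sum_QM_{PQ}Q$. Then $M=\sum_\mu\mu(\boldsymbol\theta)M_\mu$, where $\mu$ ranges over monomials and each $M_\mu$ is a signed partial permutation.*

*Proof.* A Clifford gate permutes Pauli words up to sign. Conjugation by $R_H(\theta)$ fixes the words commuting with $H$ and sends every other word $Q$ to $\cos\theta\,Q+\sin\theta\,iHQ$. The lemma therefore holds for one gate. Since the gates have distinct angles, each $M_\mu$ is a product of signed partial permutations, one per gate. Such a product is again a signed partial permutation. ∎

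Thus two entries in the same row or column of $M$ share no monomial, so they are orthogonal. In particular, nothing cancels in $a_Q=\sum_\alpha c_\alpha M_{P_\alpha Q}$. Each monomial of $a_Q$ has coefficient $\pm c_\alpha$ for a single $\alpha$, and it involves only angles in the cone of $P_\alpha$. Hence

$$a_Q\not\equiv0\quad\Longrightarrow\quad\mathbb E[a_Q^2]\ge2^{-f}c_{\min}^2.\tag{B1}$$

### 2. Lower bounds on the gradient variance

*Proof of Eq. (5).* The derivative $\partial_jL^{\mathcal C}$ has the form of Eq. (2), with $a_Q$ replaced by $\partial_ja_Q$. Equation (A4) gives

$$\mathbb E[(\partial_jL^{\mathcal C})^2]\ge(\tau/4)^K\,\mathbb E\|\partial_j(V^\dagger OV)\|_{HS}^2.$$

Let $B=\sum_Qb_QQ$ be $O$ evolved backward through the gates after $U_j$. The operator $\partial_j(V^\dagger OV)$ is unitarily equivalent to $\frac i2[H_j,B]$. Its squared norm is therefore the sum of $b_Q^2$ over the words $Q$ anticommuting with $H_j$.

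Since $\partial_jL\not\equiv0$, one of these $b_Q$ is not identically zero. Only cones containing $U_j$ contribute to it. Applying Eq. (B1) to the gates after $U_j$ gives $\mathbb E[b_Q^2]\ge2^{-f_j}c_{\min}^2$. ∎

*Proof of Eq. (6).* Let $\psi_Q$ be $\varphi_Q$ with every sine replaced by a cosine. These orthonormal functions select the first term of Eq. (A2), so

$$\mathbb E_{\mathcal G}[\psi_Q\,\partial_jL^{\mathcal C}]=2^{-|Q|}a_Qd_Q,\qquad d_Q=\operatorname{tr}(Q\,\partial_j\sigma).$$

The $d_Q$ are independent of the angles in $V$. Bessel's inequality gives

$$\mathbb E[(\partial_jL^{\mathcal C})^2]\ge4^{-K}\sum_Q\mathbb E[a_Q^2]\,\mathbb E[d_Q^2].$$

For the original circuit, $\partial_jL=\sum_\alpha c_\alpha\sum_QM_{P_\alpha Q}d_Q$. Apply the Cauchy–Schwarz inequality in $\alpha$, then orthogonality within rows of $M$, and then within columns:

$$\mathbb E[(\partial_jL)^2]\le N\sum_{\alpha,Q}c_\alpha^2\,\mathbb E[M_{P_\alpha Q}^2]\,\mathbb E[d_Q^2]=N\sum_Q\mathbb E[a_Q^2]\,\mathbb E[d_Q^2].$$

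Combining the last two displays proves the claim. ∎

## Appendix C: Proof of Theorem 3

By the choice of $i$ and Lemma B.1, there is a word $Q$ with $Q_i\ne I$ and $a_Q\not\equiv0$. By cyclic symmetry, take $Q_i=X$.

Let $h$ be the expectation of $X$ on ancilla $i$ just after $W'$. This ancilla is then untouched until the gadget layer, and the other ancillas of that layer are fresh. Lemma A.1, applied to the $3n$ angles of that layer, gives

$$\mathbb E_{\mathcal G}[\varphi_QL_T^{\mathcal C}]=2^{-|Q|}a_Q\,h\prod_{k\ne i}\operatorname{tr}(\omega Q_k).$$

Differentiate in $\theta_T$ and apply Bessel's inequality. Since $a_Q$ and $h$ depend on disjoint sets of angles, Eq. (B1) yields

$$\mathbb E[(\partial_{\theta_T}L_T^{\mathcal C})^2]\ge\tau^{-1}(\tau/4)^K\,2^{-f}c_{\min}^2\;\mathbb E[(\partial_{\theta_T}h)^2].\tag{C1}$$

Write $r_S=\operatorname{tr}(\omega S)$, and let $\langle S\rangle$ be the expectation of $S$ on the qubit of $T$ just after $T$. Exchanging the two qubits in Eq. (A2) gives

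$$h=r_X\cos y'\cos z'+r_Z\langle Y\rangle\sin y'\cos z'-r_Y\langle Z\rangle\cos y'\sin z'+\langle X\rangle\sin y'\sin z'.$$

The four monomials are orthogonal, so

$$\mathbb E[(\partial_{\theta_T}h)^2]\ge\frac\tau4\sum_{S\in\{X,Y,Z\}}\mathbb E[(\partial_{\theta_T}\langle S\rangle)^2].$$

For the two choices $S\ne H$, the observable $\partial_{\theta_T}(T^\dagger ST)$ is traceless and has $\|\cdot\|_{HS}=1$. Its expectation at the output of the extra gadget is $\partial_{\theta_T}\langle S\rangle$. Equation (A4) with $n=K=1$ bounds the mean square of this quantity below by $\tau/4$.

Hence $\mathbb E[(\partial_{\theta_T}h)^2]\ge2(\tau/4)^2$. Substituting this into Eq. (C1) gives Eq. (7). ∎

## Appendix D: Proof of Theorem 4

A Pauli channel multiplies a Pauli word by $1-2p$, where $p\le\gamma$ is the probability of an error anticommuting with that word. This factor lies in $[\eta,1]$, and it equals $1$ if the word is trivial on the qubits of the channel.

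Noise therefore inserts diagonal matrices into the product defining $M_\mu$ in Lemma B.1. Each nonzero entry acquires one factor per channel, and zero entries remain zero. The same reasoning applies to $W$ and $W'$, which are also products of Pauli rotations. There are two consequences.

1. Each monomial coefficient of $a_Q$ is multiplied by a number in $[\eta^f,1]$, because channels outside the relevant cone contribute $1$. By orthogonality, $\mathbb E[a_Q^2]$ and $\mathbb E[(\partial_ja_Q)^2]$ retain at least a fraction $\eta^{2f}$ of their noiseless values.
2. For $|Q|\le K$, noise in the gadget layer multiplies the coefficients extracted by $\varphi_Q$ and $\psi_Q$ by constants in $[\eta^g,1]$.

Insert both facts into Eq. (A4) and average over $\boldsymbol\theta$. This gives the factor $\eta^{2(f+g)}$ for the total loss variance, and likewise for Eqs. (4) and (5).

For Eq. (6), the noisy matrix $M$ still has orthogonal entries within each row and column. The proof therefore applies with the noisy $M$, $a_Q$ and $\sigma$ on both sides, and only the factor $\eta^{2g}$ is lost.

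For Eq. (7), the bound (C1) acquires the factor $\eta^{2(f+g)}$. The estimate of $h$ meets nine further channels: three in $W'$, one after the preparation of ancilla $i$, one after $T$, and four in the extra gadget. Each rescales the coefficients used there by at least $\eta$, which gives the remaining factor $\eta^{18}$. ∎
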